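# Combining Loops under Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

It is decidable whether a given loop of a term rewrite system respects a strategy such as leftmost-innermost, max-parallel-outermost, or a finite set of forbidden patterns. However, several loops with a common start term may each violate the strategy although a suitable combination of them respects it.

We determine how far the procedures for single loops can be extended to such combinations. We construct pairs of two-step loops, of size polynomial in $n$, whose shortest combination respecting the strategy has length at least $2^{2^n}$. Deciding whether such a combination exists is EXPSPACE-hard, and whether all combinations respect the strategy is undecidable. These bounds hold for innermost and outermost rewriting and for their leftmost, parallel, and max-parallel variants.

For all these strategies and for forbidden patterns, we also prove a doubly exponential upper bound on the length. Hence, the existence of a suitable combination is decidable. For the innermost variants it is EXPSPACE-complete.

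## 1 Introduction

The usual certificate for non-termination of a term rewrite system (TRS) is a *loop* $t \to^+ C[t\mu]$. Under an evaluation strategy, this certificate is only valid if every repetition of the loop obeys the strategy.

This property was shown to be decidable for innermost rewriting in [14], and for outermost and context-sensitive rewriting in [15]. Thiemann, Sternagel, Giesl, and Schneider-Kamp [16] added the leftmost, parallel, and max-parallel variants, as well as the forbidden patterns of [5]. Procedures of this kind were later formalized for certification [13, 10]. All of them examine one loop. If a loop finder returns several loops and each is rejected, they leave the question of non-termination unanswered.

**Example 1.** Consider the TRS
$$\begin{aligned}
\mathsf f(\mathsf g(x),\mathsf g(y)) &\to \mathsf f(\mathsf g(\mathsf s(x)),\mathsf g(\mathsf 0)) &\qquad \mathsf g(\mathsf s(\mathsf s(x))) &\to \mathsf 0\\
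\mathsf f(\mathsf g(x),\mathsf g(y)) &\to \mathsf f(\mathsf g(\mathsf 0),\mathsf g(\mathsf s(y)))
\end{aligned}$$
Each $\mathsf f$-rule is a loop with start term $\mathsf f(\mathsf g(x),\mathsf g(y))$. Neither is an innermost loop, because two consecutive applications create a $\mathsf g$-redex. But if the rules alternate, no such redex arises. So the first loop followed by the second is an innermost loop.

Given finitely many loops with a common start term, one can enumerate their combinations and test each with the procedures of [16]. We ask whether this search can ever be stopped, and when. Our answers are as follows, where the *standard strategies* are those named in Section 2.

1. For every standard strategy, the shortest successful combination of two loops can have doubly exponential length (Theorem 8), and deciding its existence is EXPSPACE-hard (Theorem 9). It is undecidable whether all combinations are successful (Theorem 10).
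2. For every strategy of [16], doubly exponential length always suffices (Theorem 19). Thus existence is decidable. Moreover, whenever the loops can be executed forever in some order without violating the strategy, some periodic order works (Corollary 20).
3. For innermost, leftmost-innermost, and (max-)parallel-innermost rewriting, existence is EXPSPACE-complete (Theorem 22).

The loops act like instructions of a program on terms, and the strategy acts like a set of disequality guards. For such programs, Müller-Olm, Rüthing, and Seidl [9] decide the validity of equalities at a program point, which concerns finite executions. Li et al. [7] decide termination and obtain eventually periodic executions for polynomial programs with *equality* guards. Techniques for non-looping non-termination [2, 11] construct non-periodic reductions. By Corollary 20, non-periodic orders bring no gain for loops with a common start term. We are not aware of an earlier decidability result or bound for combinations of loops under a strategy.

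Several of our tools are adapted from other areas. The repeated squaring in Section 3 is Lipton's idea [8]. Here it must work with disequalities only and from arbitrary register contents, since a combination cannot be forced to begin with an initialization. Passing to a factor of constant rank follows Jacob's theorem on matrix products [6], and our rank is a minimum cut for a set of terms as in [12]. Section 5 uses the technique of isolation by successive primes, cf. [1].

Section 2 fixes the notation. Section 3 contains the lower bounds, and Section 4 the upper bound on the length. Section 5 gives the exponential space algorithm, and Section 6 concludes.

## 2 Preliminaries

Signatures and TRSs are finite, and left-hand sides are not variables. Positions are ordered by the prefix order $\le$. The height $\mathrm{ht}(s)$ is the maximal length of a position of $s$. Substitutions are written in postfix notation. A *step* $s \to_Q s'$ contracts redexes at a non-empty set $Q$ of pairwise parallel positions. For non-parallel strategies, $|Q|=1$.

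We use one format for all strategies of [16].

**Definition 2 (Strategies).** A *restriction* $(\ell,\bowtie)$ consists of a non-variable term $\ell$, its *pattern*, and one of the following relations, where $o \in \mathcal{P}os(\ell)$ is fixed.

- Types $h$, $a$, $b$: $\;o' \bowtie Q$ iff some $q\in Q$ satisfies $q = o'o$, $\;q<o'o$, or $q>o'o$, respectively.
- Type $l$: $\;o'\bowtie Q$ iff $o'$ is left of some $q \in Q$.
- Type $m$: $\;o'\bowtie Q$ iff $o'$ is parallel to all $q\in Q$.

A *strategy* $\mathcal S$ is a finite set of restrictions. A position $o'$ of $s$ is a *witness* against $s\to_Q s'$ if, for some $(\ell,\bowtie)\in\mathcal S$, the term $s|_{o'}$ is an instance of $\ell$ and $o'\bowtie Q$. A step *respects* $\mathcal S$ if it has no witness.

Types $h$, $a$, and $b$ are the forbidden patterns. Excluding variables is no loss. For types $h$ and $b$, a variable can be replaced by all patterns $f(x_1,\dots,x_k)$. A variable of type $a$ can be replaced by those with $k>0$, taken with type $h$.

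Taking the left-hand sides of the TRS as patterns yields innermost rewriting (type $a$, $o=\varepsilon$), outermost rewriting (type $b$, $o=\varepsilon$), leftmost rewriting (type $l$), and max-parallel rewriting (type $m$). The *standard strategies* are these four and the leftmost, parallel, and max-parallel variants of innermost and outermost rewriting.

By inspection, all five relations satisfy:

- (P1) $o'\bowtie Q$ iff $po'\bowtie pQ$.
- (P2) If $o'$ is parallel to $p$, then $o'\bowtie pQ$ iff $o'\bowtie\{p\}$.
- (P3) If no $q\in Q$ satisfies $o'\le q$, then $o'o''\bowtie Q$ iff $o'\bowtie Q$.

**Definition 3 (Combinations).** Let $A$ be a finite alphabet and $t$ a term. For $a\in A$ let $\lambda_a$ be a loop $t\to^+C_a[t\mu_a]$, and let $p_a$ be the hole position of $C_a$. We extend the notation to words by $C_\varepsilon=\Box$, $\mu_\varepsilon=\mathrm{id}$, $p_\varepsilon=\varepsilon$, and
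$$C_{uv}=C_u[C_v\mu_u],\qquad \mu_{uv}=\mu_v\mu_u,\qquad p_{uv}=p_up_v .$$
The derivation $\lambda_\varepsilon$ is empty. The derivation $\lambda_{wa}$ consists of $\lambda_w$ followed by the steps $C_w[s\mu_w]\to_{p_wQ}C_w[s'\mu_w]$, where $s\to_Qs'$ runs through $\lambda_a$. For $w\neq\varepsilon$, the loop $\lambda_w\colon t\to^+C_w[t\mu_w]$ is a *combination* of length $|w|$. The word $w$ is *admissible* if all steps of $\lambda_w$ respect $\mathcal S$.

The combination $\lambda_w$ is an *$\mathcal S$-loop* in the sense of [15, 16] iff all powers $w^n$ are admissible. By (P1), factors of admissible words are admissible.

Let $c\ge2$ be the total size of the signature, the TRS, the strategy, and the loops, including all $C_a$ and $\mu_a$. Let $X$ be the set of variables occurring in the loops and in the $\mu_a$. From $C_{aw}=C_a[C_w\mu_a]$ we get $\mathrm{ht}(C_w)\le 2c|w|$.

## 3 Lower Bounds for Two Loops

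### 3.1 From Programs to Loops

In this section, *data terms* are built from variables, the constant $\mathsf 0$, and unary symbols including $\mathsf s$. We identify $i\in\mathbb N$ with $\mathsf s^i(\mathsf 0)$.

**Definition 4 (Programs).** A *program* consists of finitely many variables called *registers*, a set of pairs of distinct registers called *guards*, and finitely many *instructions*. An instruction is a substitution that maps registers to data terms over the registers.

A *valuation* $\alpha$ maps registers to data terms. It is *legal* if $x\alpha\ne y\alpha$ for all guards $(x,y)$. An instruction $\nu$ transforms $\alpha$ into $\nu\alpha$. A *run* is a sequence of legal valuations, starting with an arbitrary one, in which each is obtained from the previous one by an instruction. Its *label* is the sequence of these instructions.

**Lemma 5 (Programs as loops).** From a program one can compute in polynomial time a TRS and, for each instruction, a loop with two steps and empty context. The loops have a common start term. For every standard strategy, a word is admissible iff $\mu_u$ is legal for all its proper prefixes $u$. In particular, $\lambda_w$ is an $\mathcal S$-loop iff $w^\omega$ labels a run.

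*Proof.* For the registers $x_1,\dots,x_k$ and guards $(y_1,y_1'),\dots,(y_g,y_g')$, let
$$D=\mathsf f(x_1,\dots,x_k,\mathsf{eq}(y_1,y'_1),\dots,\mathsf{eq}(y_g,y'_g),\Box).$$
For all instructions $\nu$ and all $i\le g$, take the rules
$$\mathsf{wait}\to\mathsf{go},\quad D[\mathsf{go}]\to D[\mathsf{wait}]\nu,\quad \mathsf{eq}(x,x)\to\mathsf 0,\quad D[\mathsf{wait}]\{y_i'/y_i\}\to\mathsf 0 .$$
The loop for $\nu$ is $D[\mathsf{wait}]\to D[\mathsf{go}]\to D[\mathsf{wait}]\nu$.

If $\alpha$ is legal, then $D[\mathsf{wait}]\alpha$ and $D[\mathsf{go}]\alpha$ each have exactly one redex position. So both steps respect every standard strategy. If $\alpha$ is not legal, both terms are redexes and contain an $\mathsf{eq}$-redex. Then the first step is neither outermost, leftmost, nor max-parallel, and the second is not innermost.

The last claim follows because $\mu_u$ is legal whenever some $\mu_u\alpha$ is legal. ∎

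**Lemma 6 (Two instructions suffice).** From a program with instructions $\nu_1,\dots,\nu_m$ one can compute in polynomial time a program with two instructions $a,b$ such that the following holds for the encoding $\nu_j\mapsto a^{j-1}b$.

1. The encoded label of an infinite run of the old program labels a run of the new one.
2. The label of any infinite run of the new program is a word $a^ib$ followed by such an encoded label.

*Proof.* Add registers $e,e'$ which every $\nu_j$ sets to $0$ and $1$. The new program has copies $x^0,\dots,x^m$ of each register $x$. Its guards are $(e^1,e'^1)$ and $(x^0,y^0)$ for the old guards $(x,y)$.

Instruction $a$ sets $x^j:=x^{j+1}$ for $1\le j<m$ and $x^m:=0$. Instruction $b$ sets $x^0:=x^1$ and, for $j\ge1$, sets $x^j$ to $x\nu_j$ evaluated in copy 1.

Let $\alpha^*$ hold $\alpha$ in copy $0$ and $\nu_j\alpha$ in copy $j$. It is legal iff $\alpha$ is. Every execution of $b$ produces a valuation of this form. From a legal $\alpha^*$ and for $j\le m$, the word $a^{j-1}$ preserves legality, and $a^{j-1}b$ produces $(\nu_j\alpha)^*$. Finally, $a^m$ violates the guard $(e^1,e'^1)$ from any valuation. ∎

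### 3.2 Counting with Disequalities

We describe programs by non-deterministic flowcharts with one instruction per edge.

- The statement `assume` $s\neq s'$ copies $s$ and $s'$ into the two registers of a reserved guard.
- Each instruction writes the number of its target location into a register $pc$. Using further reserved guards, it also assumes $pc\ne i$ for all locations $i$ other than its source.
- A procedure call stores its return location in a register owned by the procedure. A return to a location assumes that this register differs from all other return locations of the procedure.
- A branch on a flag is a choice between assuming that it is not $0$ and assuming that it is not $1$.

Thus, the runs are the executions of the flowchart from an arbitrary location and arbitrary register contents. A *complete call* is executed from the call statement to the return, and it returns to the correct location. A run that starts inside a procedure may return to any of its call sites.

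Let $N_k=2^{2^k}$. The procedure $\mathrm{dec}_k$ has input $x$ and outputs $(y,z)$. It is meant to decrement modulo $N_k$, with borrow $z$. Each procedure has its own registers.

```
dec_0(x):      either  assume x ≠ 0;  (y,z) := (0,0)
               or      assume x ≠ 1;  (y,z) := (1,1)
               return (y,z)

dec_{k+1}(x):  (i,β) := dec_k(0);  j := i;  cnt := 0;  z := 1
        Next:  either  assume x ≠ s(cnt)
               or      assume x ≠ 0;  assume z ≠ 0;  y := cnt;  z := 0
               (j,β) := dec_k(j)
               if β = 1 then (i,β) := dec_k(i)
               if β = 0 then { cnt := s(cnt);  goto Next }
               if z = 1 then y := cnt
               return (y,z)
```

**Lemma 7 (Correctness of $\mathrm{dec}_k$).**

1. For any input, a complete call executes at least $N_k$ instructions and returns numbers $y<N_k$ and $z\le1$.
2. If $x$ is a number below $N_k$, then a complete call exists. Every such call returns $y=(x-1)\bmod N_k$, and $z=1$ iff $x=0$.
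3. Every infinite run that is inside $\mathrm{dec}_k$, or inside a procedure below it, eventually returns from $\mathrm{dec}_k$.

*Proof.* The case $k=0$ is clear. Consider a complete call of $\mathrm{dec}_{k+1}$. By induction, $(i,j)$ counts down through all two-digit numbers in base $N_k$. So `Next` is visited exactly $N_k^2=N_{k+1}$ times, with $cnt=0,\dots,N_{k+1}-1$. This gives (1).

For (2), the second alternative at `Next` can be taken at most once. If $1\le x<N_{k+1}$, it must be taken when $cnt=x-1$, and this choice succeeds. If $x=0$, it can never be taken, while the first alternative always succeeds. Then $y=N_{k+1}-1$ and $z=1$.

For (3), suppose that an infinite run never returns from $\mathrm{dec}_{k+1}$. By induction it visits `Next` infinitely often, and after the first visit all calls of $\mathrm{dec}_k$ are complete. By (1), one such call makes $j$ a number below $N_k$, whatever it was before. By (2), $j$ then produces a borrow infinitely often. So $\mathrm{dec}_k(i)$ is called infinitely often, and by the same argument it eventually produces a borrow. Then the procedure returns, a contradiction. ∎

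### 3.3 The Lower Bounds

**Theorem 8 (Combinations can be doubly exponentially long).** For every $n$ there are a TRS and two loops with a common start term, two steps each, and empty contexts, of total size polynomial in $n$, such that the following holds for every standard strategy $\mathcal S$. Some combination is an $\mathcal S$-loop, and every such combination has length at least $2^{2^n}$.

*Proof.* Apply Lemmas 6 and 5 to the program `Start: dec_n(0); goto Start`. A complete call exists by Lemma 7. It writes each flowchart register before reading it, so it can be repeated with the same instructions. This gives a periodic run, and hence an $\mathcal S$-loop.

Conversely, let $\lambda_w$ be an $\mathcal S$-loop. Decoding $w^\omega$ yields an infinite run whose label has a period of at most $|w|$. By Lemma 7, the instruction at `Start` occurs infinitely often in it, at distances of at least $N_n$. Hence $|w|\ge N_n$. ∎

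For hardness we use the following classical fact, see [4, 3]. Every language in EXPSPACE reduces in polynomial time to halting of deterministic counter machines with at most $n$ states and $n$ counters, where $n$ is given in unary and the counters start at zero and never exceed $2^{2^n}$.

**Theorem 9 (Hardness).** For every standard strategy $\mathcal S$, it is EXPSPACE-hard to decide whether some combination of two given loops with a common start term is an $\mathcal S$-loop.

*Proof.* Given such a machine, we build a program. At `Start` it sets all counters to $0$ and a clock to $N_{3n}-1$, using $\mathrm{dec}_{3n}(0)$. Then it enters the initial state. In every state it first decrements the clock by $\mathrm{dec}_{3n}$ and assumes that there is no borrow. It then performs the step of the machine, using $\mathsf s$ for increments and $\mathrm{dec}_{3n}$ for zero tests and decrements. From the halting state it jumps to `Start`.

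If the machine halts, it visits at most $n(2^{2^n}+1)^n<N_{3n}$ configurations. So the clock suffices, and there is a periodic run.

Conversely, by Lemma 7 the clock runs out in any infinite run that eventually avoids `Start`. So every infinite run visits `Start` twice. Between two consecutive visits it faithfully simulates a halting computation. Now apply Lemmas 6 and 5. ∎

The universal question is harder still. Here we use the familiar encoding of Post's correspondence problem, cf. [9].

**Theorem 10 (Checking all combinations is undecidable).** For every standard strategy $\mathcal S$, it is undecidable whether all combinations of two given loops with a common start term are $\mathcal S$-loops.

*Proof.* Read the pairs $(u_i,v_i)$ of an instance as strings of unary symbols. Take the guard $(x,y)$ and the instructions $\{x/u_i(\mathsf 0),\,y/v_i(\mathsf 0)\}$ and $\{x/u_i(x),\,y/v_i(y)\}$. From two distinct variables, an illegal valuation is reachable iff the instance is solvable.

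Use the construction of Lemma 6 without $e,e'$, and let $a$ rotate the copies by setting $x^m:=x^1$. Up to renaming, the valuations in copy $0$ of the substitutions $\mu_w$ are exactly the reachable ones. By Lemma 5, all words are admissible iff the instance is unsolvable. ∎

## 4 An Upper Bound for All Strategies

Now let $\mathcal S$ be any strategy as in Definition 2, and let $A$ be any finite alphabet. We show that every sufficiently long admissible word has a factor which can be repeated forever.

The difficulty is that a violation may depend on arbitrarily early steps. Sections 4.1–4.3 identify words for which this does not happen. In Section 4.4, we cut such a word at two places and join the ends.

### 4.1 Clean Words

Consider a step of $\lambda_{wa}$ that belongs to the last letter $a$. A witness $o'$ against it is a *spine witness* if $o'<p_w$. The other witnesses are treated similarly to the matching problems of [16]. Let $T_a$ consist of the following *tests*, for all $(\ell,\bowtie)\in\mathcal S$:

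- $(s|_{o'},\ell)$ for every step $s\to_Qs'$ of $\lambda_a$ and every $o'\in\mathcal Pos(s)$ with $o'\bowtie Q$;
- $(C_a|_{o'},\ell)$ for every $o'\in\mathcal Pos(C_a)$ parallel to $p_a$ with $o'\bowtie\{p_a\}$.

A test $(s,\ell)$ *fires after* $w$ if $s\mu_w$ is an instance of $\ell$. It *fires deeply* if $s$ is a variable and $s\mu_w$ contains an instance of $\ell$.

A non-spine witness lies either in the instantiated term of the current step or, parallel to the hole, in an instantiated context of an earlier letter. No redex position of $\lambda_a$ lies at or below a variable. So (P1)–(P3) give:

> (∗) If $\lambda_{a_1\dots a_N}$ has a non-spine witness, then for some $i\le N$, a test in $T_{a_i}$ fires or fires deeply after $a_1\dots a_{i-1}$. Conversely, if this happens for some $i<N$, then $a_1\dots a_N$ is not admissible.

To eliminate deep firing, we record which variables must stay free of which patterns.

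**Definition 11 (Clean words).** An *annotated letter* is a triple $(B,a,B')$, where $a\in A$ and $B,B'$ are sets of pairs of a variable in $X$ and a pattern. The set $B$ must contain all $(x,\ell)\in T_a$ with $x\in X$, and all $(y,\ell)$ such that $y$ occurs in $x\mu_a$ for some $(x,\ell)\in B'$.

The tests of $(B,a,B')$ are those of $T_a$ and all $(s,\ell)$ such that $s$ is a subterm of $x\mu_a$ for some $(x,\ell)\in B'$. An annotated word is *clean* if

- (C1) the third component of each letter is the first component of the next;
- (C2) no test of a letter fires after the prefix preceding that letter;
- (C3) no step has a spine witness.

Notation such as $\mu_w$ and $\lambda_w$ ignores the annotations. Factors of clean words are clean, by (P1) and since instances of $\ell$ are closed under substitution.

**Lemma 12 (Clean and admissible words).** Clean words are admissible. If $wa$ is admissible, then $w$ has a clean annotation.

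*Proof.* Let $w=a_1\dots a_N$ have the prefixes $w_i$ and the annotations $B_0,\dots,B_N$. Let $I_i$ be the statement that $x\mu_{w_i}$ contains no instance of $\ell$ for any $(x,\ell)\in B_i$.

Let $w$ be clean. Then $I_0$ holds because patterns are not variables. A subterm of $x\mu_{w_i}$ is either $s\mu_{w_{i-1}}$ for a subterm $s$ of $x\mu_{a_i}$, or a subterm of $y\mu_{w_{i-1}}$ for a variable $y$ of $x\mu_{a_i}$. So (C2) and $I_{i-1}$ imply $I_i$. Thus no test of any $T_{a_i}$ fires deeply, and $w$ is admissible by (∗) and (C3).

Let $wa$ be admissible. Put $B_N=\emptyset$ and choose each $B_{i-1}$ as small as Definition 11 allows. Then (∗) and $I_i$ imply $I_{i-1}$, so all $I_i$ hold. The tests in $T_{a_i}$ do not fire by (∗), and the additional tests do not fire by $I_i$. ∎

From now on, words in this section are annotated.

### 4.2 The Rank of a Word

We first express matching by an equation. Let $O$ consist of $\varepsilon$ and all suffixes of positions of patterns. Take the variables $Y=\{x_o\mid x\in X,\ o\in O\}$, where $x_\varepsilon=x$, and a fresh constant $\bot$. Note that $|Y|=c^{O(1)}$.

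For a term $s$ over $X$ and $o\in O$, define $s/o$ by
$$s/\varepsilon=s,\qquad x/o=x_o,\qquad f(s_1,\dots,s_k)/io=\begin{cases}s_i/o&\text{if } i\le k,\\ \bot&\text{otherwise.}\end{cases}$$
Extend a substitution $\mu$ to $\hat\mu$ by $x_o\hat\mu=(x\mu)/o$. Induction on $s$ gives $(s\mu)/o=(s/o)\hat\mu$. Hence $\hat\mu_{uv}=\hat\mu_v\hat\mu_u$.

For each variable $y$ of a pattern $\ell$, fix a position $o_y$ of $y$ in $\ell$. Let $\ell\langle s\rangle$ result from $\ell$ by replacing every $y$ by $s/o_y$. Then $s$ is an instance of $\ell$ iff $s=\ell\langle s\rangle$. Moreover, $\ell\langle s\mu\rangle=\ell\langle s\rangle\hat\mu$. Therefore,
$$s\mu\text{ is an instance of }\ell\quad\text{iff}\quad s\hat\mu=\ell\langle s\rangle\hat\mu. \tag{1}$$

**Definition 13 (Rank).** A set $Z$ of terms *generates* $s$ if $s\in Z$, or if $s=f(s_1,\dots,s_k)$ with $k\ge0$ and $Z$ generates all $s_i$. The *rank* $\mathrm{rk}(w)\le|Y|$ is the least size of a set that generates $y\hat\mu_w$ for all $y\in Y$.

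**Lemma 14 (Cancellation).** We have $\mathrm{rk}(uv)\le\min(\mathrm{rk}(u),\mathrm{rk}(v))$. If $\mathrm{rk}(uv)=\mathrm{rk}(v)$, $s$ is a term over $X$, and $s\mu_{uv}$ is an instance of a pattern $\ell$, then so is $s\mu_v$.

*Proof.* A set generating all $y\hat\mu_u$ generates all $y\hat\mu_v\hat\mu_u$. If $Z$ generates all $y\hat\mu_v$, then $Z\hat\mu_u$ generates all $y\hat\mu_v\hat\mu_u$. This proves the inequality.

Now let $Z$ be such a set with $|Z|=\mathrm{rk}(v)=\mathrm{rk}(uv)$. By (1), it suffices to show that $\hat\mu_u$ is injective on the terms generated by $Z$. Otherwise, choose generated terms $s_1\ne s_2$ with $s_1\hat\mu_u=s_2\hat\mu_u$ as small as possible. If neither were in $Z$, two of their arguments would be a smaller counterexample. So let $s_1\in Z$.

Since the images are equal, $s_1$ is not a subterm of $s_2$. Hence $Z\setminus\{s_1\}$ generates $s_2$. Then $(Z\setminus\{s_1\})\hat\mu_u$ generates $s_1\hat\mu_u$, and thus everything generated by $Z\hat\mu_u$. This contradicts $\mathrm{rk}(uv)=|Z|$. ∎

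### 4.3 Stable Words

A spine witness far above the redex is either permanent or due to a repeated variable of its pattern.

**Lemma 15 (Distant witnesses).** Let $o'<p_w$ with $|o'|+c<|p_w|$ be a witness against a step of $s=C_w[s']$ at positions $\ge p_w$. Then one of the following holds.

- (a) For every $s''$, the position $o'$ is a witness against every step of $C_w[s'']$ at positions $\ge p_w$.
- (b) There are parallel positions $o_1,o_2$ of length at most $c$ with $o'o_1<p_w$ and $s|_{o'o_1}=C_w|_{o'o_2}$.

*Proof.* The path from $o'$ to $p_w$ is longer than the height of the pattern $\ell$. So $o'o_1<p_w$ for some variable position $o_1$ of $\ell$. If this variable has a second position $o_2$, we get (b).

Otherwise, $C_w[s'']|_{o'}$ is an instance of $\ell$ for every $s''$. As $o'$ is above the redexes and $|o'o|<|p_w|$, the restriction has type $b$, and $o'o<p_w$. This gives (a). ∎

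For $k\ge1$, call a word *$k$-stable* if

- (S1) all its factors of length $k$ or $k+1$ have the same rank, and
- (S2) either $C_a=\Box$ for all its letters, or $C_u\ne\Box$ for all its factors $u$ of length $k$.

Factors of $k$-stable words are $k$-stable.

**Lemma 16 (Locality).** There is a bound $M(k)=(ck)^{O(1)}$ with $M(k)>k$ such that a $k$-stable word is clean if all its factors of length at most $M(k)$ are clean.

*Proof.* Let $a_1\dots a_N$ be a shortest factor that is not clean, and let $w_i=a_1\dots a_i$. We bound $N$. If (C1) fails, then $N=2$. Otherwise, (C2) or (C3) fails at the last letter.

Apply Lemma 14 with $u=a_1$ and $v=a_2\dots a_{k+1}$ to the term $s\mu_{a_{k+2}\dots a_i}$. For $i>k$, this yields:
$$\text{if } s\mu_{a_1\dots a_i}\text{ is an instance of }\ell,\text{ then so is } s\mu_{a_2\dots a_i}. \tag{2}$$
So if a test of $a_N$ fires, then $N\le k+1$, as otherwise $a_2\dots a_N$ would not be clean.

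It remains to consider a spine witness $o'$. Choose $i$ with $p_{w_i}\le o'<p_{w_{i+1}}$ and write $o'=p_{w_i}o''$. The rewritten term is $C_{w_i}[s\mu_{w_i}]$ for a term $s$ of $\lambda_{a_{i+1}\dots a_N}$, and $o''\in\mathcal Pos(s)$. If $i>k$, then (2) applied to $s|_{o''}$ gives a spine witness for $a_2\dots a_N$. Hence $i\le k$.

Since $C_{a_{i+1}}\neq\Box$, (S2) shows that any $k$ consecutive letters lengthen the hole position. Let $j=k+1+kc$ and suppose $N\ge j+2$. Then $|o'|+c<|p_{w_j}|$, so Lemma 15 applies to $w_j$. In case (a), the proper factor $w_{j+1}$ would not be clean. In case (b), comparing heights gives
$$|p_{w_{N-1}}|-|p_{w_j}|\le\mathrm{ht}(C_{w_j})\le2cj .$$
Thus $N-1-j<k(2cj+1)$. So $M(k)=j+1+k(2cj+1)$ suffices. ∎

### 4.4 Closing a Loop

Case (b) of Lemma 15 can be pending for many positions at once. We therefore cut words only where this is impossible.

Every context is uniquely $D_0[D_1[\dots D_{m-1}]]$ for *frames* $D_e$ whose holes have depth one. The *weight* of $D_e$ is $2\,\mathrm{ht}(D_e)+e$. A word $P$ is *closed* if $C_P=\Box$, or if one of the last $c$ frames of $C_P$ has at least the weight of every earlier frame.

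**Lemma 17 (Closed words).** Let $P$ be closed, and let $Pa$ be clean for some letter $a$. Then no step of a term $C_P[s']$ at positions $\ge p_P$ has a witness $o'<p_P$ with $|o'|<|p_P|-3c$.

*Proof.* Apply Lemma 15 to such a witness. Case (a) contradicts that $Pa$ is clean.

In case (b), let $D_e$ be the frame from the definition of closedness. Then $e\ge|p_P|-c>|o'|+2c$. The term $C_P|_{o'o_2}$ is a proper subterm of a frame $D_{e'}$ with $|o'|\le e'<|o'|+c$. The equal term at $o'o_1$ has height at least $\mathrm{ht}(D_e)+e-|o'|-c$. Hence
$$2\,\mathrm{ht}(D_{e'})+e'>2\,\mathrm{ht}(D_e)+e+(e-|o'|-2c)>2\,\mathrm{ht}(D_e)+e ,$$
although $e'<e$. This is a contradiction. ∎

A direct pigeonhole argument on factors of length $M$ would need a word of length exponential in $k$. The key lemma avoids this by comparing two cuts in a small finite algebra.

**Lemma 18 (Pumping).** There is an integer $\eta=c^{O(1)}$ with the following property. Let $k\ge2$, and let $W$ be a clean word of length at least $k^\eta$ that satisfies (S2) and whose factors of length at least $k$ all have the same rank $r$. Then $W$ has a non-empty factor $v$ all of whose powers are clean.

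*Proof.* Let $M=M(2k)$ and $M'=k(4cM+2)$.

*Blocks.* Every factor of $W$ of length $M'$ has a closed prefix $P$ with $|P|\ge M$. This is trivial if all contexts are empty. Otherwise, the frames contributed by the first $M$ letters have weight at most $4cM$, since their context has height at most $2cM$. The whole factor has at least $4cM+2$ frames, so some frame has a larger weight. Let $P$ end with the letter that contributes the first such frame. As a letter contributes at most $c$ frames, $P$ is closed.

So $W$ contains $\lfloor |W|/(M'+M)\rfloor$ disjoint *blocks* $PF$, where $P$ is closed, $M\le|P|\le M'$, and $|F|=M$.

For each block, take the last $\min(3c,|p_P|)$ frames of $C_P$. Replace their non-hole arguments, in a fixed order, by fresh variables $z_1,z_2,\dots$, and call the resulting context $E$. Let $\sigma$ extend $\mu_P$ by mapping each $z_i$ to the argument it replaced. The terms in the $F$-part of $\lambda_{PF}$ are then $C'[E[s]\sigma]$, where $s$ is a term of $\lambda_F$ and $C'$ consists of the remaining frames. The definition of $\hat\sigma$ and the equivalence (1) extend to the variables $z_i$.

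The *probes* of the block are

- the subterms of $E[s]$, for the terms $s$ of $\lambda_F$, and
- the terms $s\mu_u$, where $ua$ is a prefix of $F$ and $(s,\ell)$ is a test of $a$.

Let $T$ be the set of all subterms of $y\hat\mu_{PF}$, $s\sigma$, and $\ell\langle s\sigma\rangle$, for $y\in Y$, probes $s$, and patterns $\ell$.

Then $|T|\le K$ for a bound $K=(ck)^{O(1)}$ common to all blocks. To see this, note that $\lambda_{PF}$ has polynomially many terms, each with polynomially many positions above its current hole. Every other subterm of a term $s\sigma$ or $x\mu_{PF}$ is a subterm of the input instantiated by $\mu_u$ for a prefix $u$ of $PF$. Finally, a term $s/o$ is a subterm of $s$, a variable, or $\bot$.

*A finite algebra.* Let $\mathbb F$ be a prime field whose size is between $4(K^2+|Y|K)$ and twice that number. For each $m$-ary symbol $f$, including $\bot$, and each $\vec\alpha\in\mathbb F^m$, choose $f^0(\vec\alpha),\dots,f^m(\vec\alpha)\in\mathbb F$. For each $y\in Y$, choose $\alpha_y\in\mathbb F$. All choices are uniform and independent.

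We evaluate terms in $\mathbb F\times\mathbb F^Y$. The variable $y$ is mapped to $\alpha_y$ paired with the $y$-th unit vector, and
$$f\big((\alpha_1,g_1),\dots,(\alpha_m,g_m)\big)=\Big(f^0(\vec\alpha),\ \sum_{i=1}^m f^i(\vec\alpha)\,g_i\Big).$$
Write $[s]$ for the result, and call its components the *value* and the *gradient* of $s$. The algebra *suits* a block if the terms of $T$ have distinct values and the gradients of the terms $y\hat\mu_{PF}$ span a space of dimension at least $r$.

We claim that this happens with probability at least $1/2$. Evaluate $T$ in order of size. Until the first collision, each value is a fresh random choice. So a collision has probability at most $K^2/|\mathbb F|\le1/4$.

Now fix all $f^0$ and $\alpha_y$ such that there is no collision. View $T$ as a directed acyclic graph with an edge from each term for each of its arguments. The coefficients $f^i(\vec\alpha)$ belonging to these edges are independent and uniform.

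A set of nodes that meets all paths from the terms $y\hat\mu_{PF}$ to variables generates these terms. So it has at least $\mathrm{rk}(PF)=r$ elements. By Menger's theorem, there are $r$ node-disjoint such paths. Consider the minor of the gradients whose rows are their start nodes and whose columns are their end variables. It is a polynomial of degree at most $|Y|K$ in the edge coefficients. It equals $\pm1$ if the edges on the paths get coefficient $1$ and all others get $0$. By the Schwartz–Zippel lemma, it vanishes with probability at most $|Y|K/|\mathbb F|\le1/4$.

This proves the claim. Hence we can fix one algebra that suits at least half of the blocks.

*Choice of $v$.* The *fingerprint* of a block consists of the annotation between $P$ and $F$, the context $E$, and the elements $[x_o\hat\sigma]$ for $x\in X\cup\{z_1,z_2,\dots\}$ and $o\in O$. There are at most $|\mathbb F|^{c^{O(1)}}\le k^{c^{O(1)}}$ fingerprints.

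So for a suitable $\eta$, two suited blocks have the same fingerprint. Call the earlier one $PF$ and the later one $P'F'$, with substitutions $\sigma$ and $\sigma'$. Let $v$ be the factor of $W$ from the beginning of $F$ to the end of $P'$. For all terms $s$ over the variables $x_o$ above, we have
$$[s\hat\sigma']=[s\hat\sigma]. \tag{3}$$

*The word $P'F$ is clean.* Let $s$ be a probe of $PF$ such that $s\sigma'$ is an instance of $\ell$. By (1) and (3), the terms $s\sigma$ and $\ell\langle s\sigma\rangle$ have the same value. Both are in $T$, so they are equal. Thus $s\sigma$ is an instance of $\ell$, too.

Condition (C1) holds since the annotations agree. As $P'$ is clean, only the letters of $F$ remain to be checked. A test that fires there would also fire in $PF$. A spine witness above $E$ is excluded by Lemma 17, because $P'$ is closed and $P'F'$ is clean. Any other spine witness corresponds to a position of some $E[s]$. By (P1), it would give a spine witness in $PF$.

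*The word $P'F$ has rank at least $r$.* By (3), the terms $y\hat\mu_{P'F}=y\hat\mu_F\hat\sigma'$ and $y\hat\mu_{PF}=y\hat\mu_F\hat\sigma$ have the same gradient. The gradient of a term generated by $Z$ lies in the span of the gradients of $Z$. So a generating set needs at least $r$ elements.

*All powers are clean.* Every factor of $v^n$ of length at most $M$ is a factor of $v$ or of $P'F$. So it is clean and has rank at least $r$. A factor of length $2k$ or $2k+1$ also contains a factor of $W$ of length $k$. Hence its rank is exactly $r$, and its context is non-empty unless all contexts in $W$ are empty. Therefore $v^n$ is $2k$-stable, and it is clean by Lemma 16. ∎

**Theorem 19 (Doubly exponential length suffices).** There is a polynomial $\pi$ such that the following holds for every strategy $\mathcal S$ as in Definition 2 and every finite family of loops with a common start term, where $c$ is the input size. Every admissible word of length $L=2^{2^{\pi(c)}}$ has a non-empty factor $v$ such that $\lambda_v$ is an $\mathcal S$-loop.

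*Proof.* Let $m=|Y|+2$, $k_0=2$, and $k_{i+1}=k_i^\eta$. Then $k_m=2^{\eta^m}<L$ for a suitable $\pi$. By Lemma 12, the prefix of length $k_m$ has a clean annotation $W_m$.

Let $\varphi(u)=\mathrm{rk}(u)+\chi(u)$, where $\chi(u)$ is $1$ if $C_u=\Box$ and $0$ otherwise. Neither summand decreases when we pass to a factor. For $i=m-1,\dots,0$, let $W_i$ be a factor of $W_{i+1}$ of length $k_i$ with maximal $\varphi$.

As $\varphi$ takes at most $m$ values, $\varphi(W_i)=\varphi(W_{i+1})$ for some $i$. Then both $\mathrm{rk}$ and $\chi$ are constant on the factors of $W_{i+1}$ of length at least $k_i$. So Lemma 18 applies to $W_{i+1}$ with $k=k_i$. By Lemma 12, all powers of the resulting factor $v$ are admissible. ∎

**Corollary 20 (Existence of a combination is decidable).** For a strategy $\mathcal S$ as in Definition 2 and finitely many loops with a common start term, the following statements are equivalent and decidable.

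1. Some combination is an $\mathcal S$-loop.
2. Some infinite word has only admissible prefixes.
3. Some word of length $L$ is admissible.

*Proof.* The implications from (1) to (2) and from (2) to (3) are immediate. Theorem 19 leads from (3) to (1). Statement (3) concerns finitely many finite derivations. ∎

## 5 Innermost Combinations in Exponential Space

For the innermost strategies there are no spine witnesses. Thus, we can guess a clean word letter by letter, provided that terms are stored as short hash values.

Number the constants, the variables in $Y$, and the pairs $(f,i)$ of a symbol and an argument index by the *digits* $1,\dots,\delta-1$. Let $K\ge\delta$ and $K\le H=2^m<2K$. A path from the root to a leaf of a term of height below $H$ has digits $d_{H-1},\dots,d_0$. Here, $d_h$ describes the symbol and direction at the subterm of height $h$ on the path, and $d_h=0$ if there is no such subterm. Distinct paths of a term have distinct digit strings, and the set of these strings determines the term.

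For positive integers $\rho_0,\dots,\rho_m$, give the digit $d$ at height $h$ the *cost* vector $(d\delta^h\bmod\rho_j)_{j=0,\dots,m}$. Costs are added as integer vectors and compared lexicographically. Reading the vectors in base $H\max_j\rho_j$ turns path costs into integers with the same order. Let $\#(s)$ be the sum of $2^{\text{cost}}$ over all paths of $s$. For a further modulus $\rho$, put
$$\mathrm{hash}(s)=(\mathrm{ht}(s),\ \#(s)\bmod\rho).$$
The hash of $s=f(s_1,\dots,s_k)$ with $k>0$ can be computed from those of the $s_i$. Indeed, $\#(s)=\sum_i2^{\gamma_i}\#(s_i)$, where $\gamma_i$ is the cost of $(f,i)$ at height $\mathrm{ht}(s)$.

**Lemma 21 (Short hash values).** For every subterm-closed set $T$ of at most $K$ terms, there are $\rho_j\le K^{O(1)}$ and $\rho$ with $O(\log^2K)$ bits such that $\mathrm{hash}$ is injective on $T$.

*Proof.* Let $s\ne s'$ be in $T$. The digit strings belonging to exactly one of them form a non-empty set. It is accepted by a deterministic automaton with $H+1$ layers, at most $(K+2)^2$ states per layer, and one accepting state. This automaton just tracks the current subterms of $s$ and $s'$.

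We choose $\rho_0,\rho_1,\dots$ in turn to ensure the following in all these automata. For each aligned interval of $2^j$ heights and any two connected states at its ends, exactly one connecting path is minimal on the coordinates $0,\dots,j$.

Call the connecting paths that are minimal on the coordinates below $j$ *candidates*. For $j=0$ there are at most $\delta$ candidates. For $j>0$, both halves of a candidate are minimal, so it is determined by its middle state. Distinct candidates have distinct sums $\sum_hd_h\delta^h<\delta^H$ over the interval.

Over all automata, intervals, and states, these sums have $K^{O(1)}$ non-zero differences, each with at most $H\log_2\delta$ prime factors. So some prime $\rho_j\le K^{O(1)}$ divides none of them. Then competing candidates differ in coordinate $j$, as required.

For $j=m$, we find that $\#(s)-\#(s')$ is a signed sum of powers of two with a unique least exponent. Hence it is not zero. It has $2^{O(\log^2K)}$ bits. So some prime $\rho$ with $O(\log^2K)$ bits divides none of these at most $K^2$ differences. ∎

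**Theorem 22 (Innermost combinations are EXPSPACE-complete).** Let $\mathcal S$ be the innermost, leftmost-innermost, parallel-innermost, or max-parallel-innermost strategy. It is EXPSPACE-complete to decide whether some combination of finitely many given loops with a common start term is an $\mathcal S$-loop.

*Proof.* Hardness is Theorem 9. By Lemma 12 and Corollary 20, it remains to decide whether there is a clean word of length $L$.

For these strategies, no witness lies above a contracted redex, so (C3) always holds. By (1), condition (C2) requires $s\hat\mu_w\ne\ell\langle s\rangle\hat\mu_w$ for each prefix $wa$ and each test $(s,\ell)$ of $a$. Together with the terms $y\hat\mu_w$, these terms have at most $K=c^{O(1)}L$ distinct subterms.

We guess moduli within the bounds of Lemma 21, and then guess the annotated letters one by one. We store only the moduli, a counter up to $L$, the last annotation, and $\mathrm{hash}(y\hat\mu_w)$ for $y\in Y$. We check (C1) and require distinct hashes for each disequality of (C2).

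Distinct hashes imply distinct terms, so the procedure is sound for all moduli. It is complete by Lemma 21. It uses space polynomial in $c$ and $\log K=2^{c^{O(1)}}$. Savitch's theorem removes the non-determinism. ∎

## 6 Conclusion

The procedures of [14, 15, 16] decide whether one loop respects a strategy. For all these strategies, it is also decidable whether some combination of finitely many loops with a common start term does. The worst-case length of a shortest such combination is doubly exponential. The bounds of Theorems 8 and 19 agree up to the polynomial in the top exponent, and the lower bound needs only two loops of two steps each. In contrast, no procedure can decide whether all combinations of two loops respect a standard strategy.

For the four innermost strategies, the existence problem is EXPSPACE-complete. For the outermost strategies and for general forbidden patterns, we have shown decidability and EXPSPACE-hardness, but not membership in EXPSPACE. The obstacle is that many spine witnesses of non-linear patterns can be pending at the same time.
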